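# Light-tailed approximation of rank function and minimum-rank solutions of Gaussian matrix equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study rank minimization over $m$ linear equations with Gaussian coefficients, where the unknown is an $n\times n$ real or positive semidefinite (PSD) matrix, $n$ is large and $n/2\le m\le c_0n^2$. No low-rank solution is planted. The following statements about the rank approximations of Bi and Pan hold with high probability. Suppose that the generating density has a light tail, as for $1-e^{-t/\varepsilon}$, and that $m\le cn^2/\log n$ ($m\le cn^{3/2}$ in the PSD case). Then, for almost every right-hand side and all sufficiently small $\varepsilon$, every local minimizer has rank within one of the global minimum. The rank is exactly minimal unless $m$ lies in an explicit window below the dimension of a fixed-rank manifold. If instead the tail is a power, as for the log-det function, and $n\ll m\ll n^2$, then an open set of right-hand sides has local minimizers whose rank is too large by a constant factor. We also give a method that attains the light-tail rank bound for every right-hand side, with polynomially many eigenvalue computations per digit of accuracy.

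**Key Words:** rank minimization; approximation; local minimizer; Gaussian linear equations; error bound

## 1 Introduction

Let $\mathbb X$ be either $\mathbb R^{n\times n}$ (case I) or the PSD cone $\mathbb S^n_+$ (case II). Given a linear operator $\mathcal AX=(\langle A_i,X\rangle)_{i=1}^m$ and a vector $b\in\mathbb R^m$, we are concerned with the problem

$$\min\{\operatorname{rank}(X):\ \mathcal AX=b,\ X\in\mathbb X\}. \tag{1}$$

Bi and Pan [4] generate a continuous approximation of rank from a probability density $\rho$ on $\mathbb R_+$. Applied to (1), their construction gives

$$\min\{F_\varepsilon(X):\ \mathcal AX=b,\ X\in\mathbb X\},\qquad F_\varepsilon(X):=\sum_{i=1}^n\int_0^{\sigma_i(X)/\varepsilon}\rho(u)\,du. \tag{2}$$

Their approximation theory, like that of Zhao [22], concerns global minimizers. Since (2) is nonconvex, one can only expect to compute local ones. We ask whether local minimization of (2) can solve (1), and for which densities.

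For Gaussian $A_i$, much is known when $b$ is generated by a matrix of sufficiently small rank. The nuclear norm recovers that matrix up to a sharp phase transition [19, 7, 9]. Restricted isometry conditions exclude spurious local minimizers of factorized models [3, 15]. Experiments show that concave approximations [14] and nonconvex shrinkage [20] succeed beyond the transition. These results do not apply to a typical $b$, which has no solution of such small rank.

The matrices of rank $k$ in $\mathbb X$ form a manifold $\mathcal M_k$ of dimension

$$d_k=k(2n-k)\ \text{ in case I},\qquad d_k=kn-k(k-1)/2\ \text{ in case II}.$$

Hence, for almost every $b$, the optimal value of (1) is at least

$$r_0:=\min\{k:\ d_k\ge m\}.$$

Over the reals, a dimension count does not show that this bound is attained, and the standard constructions are far from it when $n\ll m\ll n^2$. In case I, fixing the column space and solving a linear system gives rank about $2r_0$. In case II, the Barvinok–Pataki bound [2, 18] and the related guarantees for factorized methods [6, 8] give rank about $\sqrt{2m}$, whereas $r_0\approx m/n$.

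We work under the following assumption.

**Assumption (G):** $n\ge n_0$, $n/2\le m\le c_0n^2$, and $A_1,\dots,A_m$ are independent standard Gaussian vectors of $\mathbb R^{n\times n}$ in case I and of $\mathbb S^n$ in case II.

Define

$$\Delta:=\begin{cases}C_0\sqrt{m\log n}&\text{in case I},\\ C_0\big(\sqrt{m\log n}+m^2/n^2\big)&\text{in case II},\end{cases}\qquad r_1:=\min\{k:\ d_k\ge m+\Delta\}. \tag{3}$$

Here $C_0$ is a large absolute constant, $c_0$ is then chosen small, and $n_0$ large. Since $d_{k+1}-d_k\ge n/2$ for $k\le n/2$, we have

$$\Delta\le m\le 2nr_1,\qquad r_1\le 6m/n\le n/40,\qquad r_1\le r_0+\lceil 2\Delta/n\rceil. \tag{4}$$

Thus $r_1\le r_0+1$ when $m\le cn^2/\log n$ in case I, or $m\le cn^{3/2}$ in case II. Moreover $r_1=r_0$ unless $d_{r_0}-\Delta<m\le d_{r_0}$. These exceptional values of $m$ have vanishing proportion in the ranges $m=o(n^2/\log n)$ and $m=o(n^{3/2})$, respectively.

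Our main result, Theorem 5.1, holds with probability at least $1-e^{-m}$. Let $\rho$ be positive, smooth and nonincreasing, with $-u\rho'(u)/\rho(u)\to\infty$. Then, for almost every $b$ and all sufficiently small $\varepsilon$, every local minimizer of (2) has rank between $r_0$ and $r_1$. When $r_1=r_0$, *every local minimizer of (2) is a global solution of (1)*. The admissible range of $\varepsilon$ depends on $(\mathcal A,b,\rho)$, and we do not estimate it.

For $n\ll m\ll n^2$, Theorem 5.2 shows that this conclusion fails by a constant factor whenever $-u\rho'(u)/\rho(u)$ has a finite positive limit. Theorem 4.1 gives a separate method that converges at an inverse polynomial linear rate, for every $b$, to a solution of rank at most $r_1$.

The closest earlier work that we know is by Montanari and Subag [16]. They solve $d-O(\sqrt{d\log d})$ random homogeneous equations in $d$ real unknowns in polynomial time. In degree two, this is the rank-one instance of case II with $b=0$. We take from their work the use of curvature along the kernel of the Jacobian, and the comparison of a Gaussian large deviation with a covering number that produces the margin $\sqrt{m\log n}$. Counting curvature directions against the corank goes back to the second-order open mapping theorems of control theory [1, Chapter 20]. At higher rank, the equations are no longer rotation invariant in the factor variables, and the curvature depends on a spectrum that may be arbitrarily ill-conditioned. Theorem 3.1 provides an estimate that is uniform over all spectra and includes the singular points of the equations. This uniformity is what allows us to treat all local minimizers, and all right-hand sides in Theorem 4.1.

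In what follows, $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_2$ the operator norm and $\|\cdot\|_*$ the nuclear norm. Singular values are arranged in nonincreasing order, and $\mathcal P_T$ is the orthogonal projector onto a subspace $T$. In case II, left and right singular vectors are taken to be equal. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line. Standard Gaussian concentration and covering estimates can be found in [21].

## 2 Approximation of rank function on fixed-rank manifolds

We impose the following condition on $\rho$.

**Assumption (A):** $\rho$ is positive, continuous and nonincreasing on $[0,\infty)$, continuously differentiable on $(0,\infty)$, and the *tail exponent*

$$q:=\lim_{u\to\infty}\frac{-u\rho'(u)}{\rho(u)}\in(0,\infty]$$

exists. If $\rho$ is integrable, as it is when $q=\infty$, its integral is one.

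Integrating $(\log\rho)'$ shows that, as $u\to\infty$,

$$\frac{\rho(tu)}{\rho(u)}\to t^{-q}\ \text{ locally uniformly in }t>0\ \text{ if }q<\infty,\qquad \frac{\rho(tu)}{\rho(u)}\to0\ \text{ for }t>1\ \text{ if }q=\infty. \tag{5}$$

**Example 2.1.** Among the approximations in [4], the function $t/(t+\varepsilon)$ has $q=2$, the function $t/(t^p+\varepsilon^p)^{1/p}$ has $q=p+1$, and $1-e^{-t/\varepsilon}$ has $q=\infty$. The log-det function of [10] corresponds to the nonintegrable $\rho(u)=1/(1+u)$, with $q=1$.

Let $X\in\mathcal M_k$, and write all matrices in singular bases of $X$, so that $X=\operatorname{Diag}(\sigma_1,\dots,\sigma_k,0,\dots,0)$. The tangent space $T_X$ of $\mathcal M_k$ consists of the matrices $H$, symmetric in case II, with $H_{ij}=0$ for $i,j>k$. We call $X$ *regular* if $\mathcal A(T_X)=\mathbb R^m$. Put $S_{ij}=(H_{ij}+H_{ji})/2$ and $Z_{ij}=(H_{ij}-H_{ji})/2$.

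**Proposition 2.1** *Let $\varphi$ be twice continuously differentiable on $(0,\infty)$, and let $F=\sum_{i\le k}\varphi(\sigma_i(\cdot))$ on $\mathcal M_k$. Let $X\in\mathcal M_k$ be regular, and put $v_i=\varphi'(\sigma_i)$. For $V=\mathcal A^*y$, consider the equation*

$$\mathcal P_{T_X}V=\operatorname{Diag}(v_1,\dots,v_k,0,\dots,0) \tag{6}$$

*and the quadratic form on $T_X$*

$$\begin{aligned}\mathcal D(H)={}&\sum_{i,j\le k}\Big(\frac{v_i-v_j}{\sigma_i-\sigma_j}S_{ij}^2+\frac{v_i+v_j}{\sigma_i+\sigma_j}Z_{ij}^2\Big)+\sum_{i\le k<j}\frac{v_i}{\sigma_i}\big(H_{ij}^2+H_{ji}^2\big)\\&-2\sum_{i\le k}\ \sum_{j,l>k}\frac{V_{jl}H_{ji}H_{il}}{\sigma_i},\end{aligned}\tag{7}$$

*where the first quotient means $\varphi''(\sigma_i)$ if $\sigma_i=\sigma_j$.*

(a) *If $X$ is a local minimizer of $F$ on $\{X'\in\mathcal M_k:\mathcal AX'=\mathcal AX\}$, then some $y$ satisfies (6), and $\mathcal D\ge0$ on $T_X\cap\ker\mathcal A$.*

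(b) *If (6) holds and $\mathcal D$ is positive definite on $T_X\cap\ker\mathcal A$, then $X$ is a strict local minimizer on that set.*

**Proof.** Put $\Sigma=\operatorname{Diag}(\sigma_1,\dots,\sigma_k)$. Near $X$, the manifold $\mathcal M_k$ has the chart

$$X(H)=\begin{bmatrix}\Sigma+H_{11}&H_{12}\\ H_{21}&H_{21}(\Sigma+H_{11})^{-1}H_{12}\end{bmatrix},\qquad H\in T_X,$$

where the subscripts now denote blocks. Choose a $C^2$ function $\chi$ that equals $\varphi$ near $[\sigma_k,\sigma_1]$ and vanishes on $(-\infty,\sigma_k/2]$. Locally, $F(X')=\operatorname{Tr}\chi(Y)$, where $Y=X'$ in case II and $Y=\begin{bmatrix}0&X'\\X'^T&0\end{bmatrix}$ in case I.

By [13], $\operatorname{Tr}\chi(\cdot)$ is $C^2$. At a diagonal matrix with entries $\lambda_a$, its gradient is $\operatorname{Diag}(\chi'(\lambda_a))$, and its second derivative in the direction $E$ is $\sum_{a,a'}\frac{\chi'(\lambda_a)-\chi'(\lambda_{a'})}{\lambda_a-\lambda_{a'}}E_{aa'}^2$. Consequently the Lagrangian $F(X(H))-\langle V,X(H)\rangle$ is stationary at $H=0$ exactly when (6) holds, and its Hessian there is (7). Both parts are now the usual second-order optimality conditions. $\square$

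The next proposition removes some degeneracies.

**Proposition 2.2** *For almost every pair $(\mathcal A,b)$, we have $b\neq0$ and the following statements hold.*

(a) *Every nonzero $X\in\mathbb X$ with $\mathcal AX\in\mathbb R_+b$ is regular. In particular, its rank is at least $r_0$.*

(b) *Let $X=\sum_{i\le k}\sigma_iu_iw_i^T$ be a singular value decomposition of a feasible point of (1) of rank $k\ge2$. If $u_kw_k^T=\mathcal P_{T_X}\mathcal A^*y$ for some $y$, then $\sigma_{k-1}>\sigma_k$.*

**Proof.** (a) By Sard's theorem, almost every $b$ is a regular value of $\mathcal A$ on each $\mathcal M_k$. The same then holds for its positive multiples. For $X\ne0$ the map $\mathcal A\mapsto\mathcal AX$ is onto. By parametric transversality, $0$ is therefore a regular value on each $\mathcal M_k$, $k\ge1$, for almost every $\mathcal A$. Regularity implies $d_k\ge m$.

(b) If $\sigma_{k-1}=\sigma_k$, then $X=X'+\sigma_{k-1}(X')E$. Here $X'\in\mathcal M_{k-1}$, and $E=u_kw_k^T\in\mathcal M_1$ has unit norm, with row and column spaces orthogonal to those of $X'$. Such pairs $(X',E)$ form a semialgebraic set of dimension $d_k-1$.

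For fixed $(X',E,y)$, the equation $\mathcal P_{T_X}\mathcal A^*y=E$ forces $y\ne0$ and imposes $d_k$ independent affine conditions on $\mathcal A$. Let $N$ be the dimension of the space of operators $\mathcal A$. The solutions $(\mathcal A,X',E,y)$ form a semialgebraic set of dimension at most $N+m-1$. Its image under the semialgebraic map to $(\mathcal A,\mathcal AX)$ has measure zero. $\square$

## 3 Curvature along the kernel of a Gaussian operator

In this section and the next, Assumption (G) holds and $r:=r_1$.

Let $U,W\in\mathbb R^{n\times r}$ have orthonormal columns, with $U=W$ in case II. Complete them to orthogonal matrices, and split every matrix into $2\times2$ blocks in these bases. Put

$$T(U,W):=\begin{cases}\{H\in\mathbb R^{n\times n}:H_{22}=0\}&\text{in case I},\\ \{H\in\mathbb S^n:H_{11}=0,\ H_{22}=0\}&\text{in case II}.\end{cases}$$

For a unit vector $y\in\mathbb R^m$ and $\Theta=\operatorname{Diag}(\theta_1,\dots,\theta_r)\succeq0$ with $\max_i\theta_i=1$, define

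$$Q(H):=\big\langle(\mathcal A^*y)_{22},\,H_{21}\Theta H_{12}\big\rangle,\qquad H\in T(U,W). \tag{8}$$

We shall show that $Q$ always takes a positive value on $\ker\mathcal A$. Three lemmas are needed.

**Lemma 3.1** *With probability at least $1-3e^{-2m}$, the following statements hold.*

(a) *$\|\mathcal A\|_2\le3n$ and $\|\mathcal AI\|\le3\sqrt{nm}$.*

(b) *For every unit vector $y$, at least $n/10$ singular values of $\mathcal A^*y$ (eigenvalues in case II) are at least $\sqrt n/10$.*

**Proof.** The two bounds in (a) fail with probabilities at most $e^{-n^2/2}$ and $e^{-2m}$.

Let $\mathcal Z$ be the set of matrices violating the property in (b). By the quarter-circle and semicircle laws, with probability at least $1/2$ a standard Gaussian matrix has at least $n/3$ of the relevant values above $\sqrt n/5$. Its distance to $\mathcal Z$ is then at least $n/25$, by the Hoffman–Wielandt inequality. Gaussian concentration gives $\operatorname{dist}(\mathcal A^*y,\mathcal Z)\ge n/50$ for fixed $y$, except with probability $e^{-cn^2}$. Apply this on a $1/200$-net of the sphere with at most $401^m$ points, and use (a) and $m\le c_0n^2$. $\square$

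The next lemma is an elementary form of the overcrowding estimates in [17].

**Lemma 3.2** *Let $G$ be a $p\times(p+s)$ standard Gaussian matrix, with $1\le j\le p\le n^2$ and $s\ge0$. The probability that $j$ of its singular values are at most $n^{-5}$ does not exceed $n^{-js}$.*

**Proof.** On this event, some $Y\in\mathbb R^{j\times p}$ with orthonormal rows satisfies $\|YG\|_2\le n^{-5}$. Let $Y_J$ be a $j\times j$ submatrix with largest absolute determinant. By Cramer's rule, the entries of $Y_J^{-1}Y$ are at most one in absolute value. Hence $\|Y_J^{-1}\|_2=\|Y_J^{-1}Y\|_2\le n^2$.

Project the rows of $G$ indexed by $J$ onto the orthogonal complement of its other rows. The resulting $j\times(j+s)$ matrix has operator norm at most $n^{-3}$. For fixed $J$, this matrix is standard Gaussian. A union bound gives probability at most $p^jn^{-3j(j+s)}\le n^{-js}$. $\square$

**Lemma 3.3** *Let $c_1=10^{-5}$ and $\eta=c_1^2/200$. Let $\ell$ be a sufficiently large integer and $1\le j\le\ell$. Suppose that $\Lambda\in\mathbb S^d$, with eigenvalues $\lambda_a$, satisfies*

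$$\|\Lambda\|\le1,\qquad \sum_a\min\{(\lambda_a)_+^2,\ 1/\ell\}\ge c_1,\qquad \operatorname{Tr}\Lambda\ge-\eta\sqrt\ell. \tag{9}$$

*Let $K$ be a uniformly distributed subspace of $\mathbb R^d$ of dimension at least $4\ell$. Except with probability $\exp(Cj\ell\log d-c\ell^2)$, it contains a subspace of dimension $j+1$ on which $h^T\Lambda h\ge\|h\|^2/(2d^2)$.*

**Proof.** Put $\tau=1/(\eta\sqrt\ell)$. Restrict to the orthogonal complement of the eigenvectors with eigenvalue below $-\tau$, of which there are at most $\ell$. Replace each eigenvalue above $\tau$ by $\tau$. This only decreases the form, preserves the first two conditions in (9), and lowers the trace by at most $1/\tau$. We may thus assume

$$\|\Lambda\|_2\le\tau,\qquad \operatorname{Tr}\Lambda\ge-2\eta\sqrt\ell,\qquad \dim K\ge3\ell,$$

with $K$ still uniformly distributed.

We first prove that a standard Gaussian matrix $G$ with $2\ell$ columns satisfies

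$$\mathbb P\big(G^T\Lambda G\preceq I\big)\le2e^{-c\ell^2}. \tag{10}$$

Let $M=G^T\Lambda G$. Its trace is $\sum_a\lambda_a\chi_a^2$, where the $\chi_a^2$ are independent chi-square variables with $2\ell$ degrees of freedom. Bernstein's inequality gives

$$\mathbb P\big(\operatorname{Tr}M<-5\eta\ell^{3/2}\big)\le e^{-c\eta^2\ell^2}. \tag{11}$$

Write $G=[G_1\ G_2]$, where $G_1$ has $\ell_1=\lfloor c_1\ell/2\rfloor$ columns, and put $M_{12}=G_1^T\Lambda G_2$. Let $\Lambda_0$ have the eigenvectors of $\Lambda$ and the eigenvalues $\min\{(\lambda_a)_+,\ell^{-1/2}\}$. A QR decomposition of $\Lambda G_1$ gives

$$\det(M_{12}M_{12}^T)=\det(G_1^T\Lambda^2G_1)\det(G'G'^T)\ge\det(G_1^T\Lambda_0^2G_1)\det(G'G'^T),$$

where $G'$ is an $\ell_1\times(2\ell-\ell_1)$ standard Gaussian matrix independent of $G_1$.

Apply Gram–Schmidt to the columns of $\Lambda_0G_1$ and the rows of $G'/\sqrt\ell$. The right-hand side becomes $\ell^{\ell_1}\prod_{a=1}^{2\ell_1}\xi_a$. Given the preceding vectors, each $\xi_a$ is a weighted sum of independent squared standard Gaussians. Its weights lie in $[0,1/\ell]$ and sum to at least $c_1-\ell_1/\ell\ge c_1/2$.

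Put $p=c_1\ell/8$. Concavity of the logarithm gives, conditionally, $\mathbb Ee^{-u\xi_a}\le(1+2u/\ell)^{-2p}$ for $u\ge0$. Therefore

$$\mathbb E\,\xi_a^{-p}\le\frac1{\Gamma(p)}\int_0^\infty\frac{u^{p-1}\,du}{(1+2u/\ell)^{2p}}=\Big(\frac\ell2\Big)^p\frac{\Gamma(p)}{\Gamma(2p)}\le\Big(\frac4{c_1}\Big)^p.$$

By Markov's inequality, $\prod_a\xi_a\ge(c_1/(4e))^{2\ell_1}$ except with probability $e^{-2\ell_1p}$. The arithmetic–geometric mean inequality then yields

$$\|M_{12}\|_*\ge\ell_1\sqrt\ell\,\frac{c_1}{4e}\ge\frac{c_1^2}{30}\ell^{3/2}.$$

If $M\preceq I$, then $2\|M_{12}\|_*\le\operatorname{Tr}(I-M)$. Outside the event in (11), this trace is at most $2\ell+5\eta\ell^{3/2}$, which is a contradiction for large $\ell$. This proves (10).

Now realize a uniformly chosen $3\ell$-dimensional subspace of $K$ as the range of a standard Gaussian matrix $G$ with $3\ell$ columns, and again put $M=G^T\Lambda G$. Except with probability $e^{-\ell^2}$, we have $\|G\|_2\le d$ and $\|M\|_2\le d^2$.

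Take a $d^{-3}$-net of the orthonormal $j$-frames in $\mathbb R^{3\ell}$, with at most $\exp(Cj\ell\log d)$ elements. If $\lambda_{j+1}(M)\le1/2$, then $M\preceq I$ on the orthogonal complement of a net frame close to the top $j$ eigenvectors. Each such complement has dimension at least $2\ell$, so (10) applies to it. Thus $\lambda_{j+1}(M)>1/2$ with the asserted probability. The image under $G$ of the span of the top $j+1$ eigenvectors is the required subspace. $\square$

**Theorem 3.1** *Under Assumption (G), there is an event $\mathcal E$ of probability at least $1-e^{-m}$ on which $\|\mathcal A\|_2\le3n$ and the following holds. For every $(U,W,\Theta,y)$ as above, there exists $H\in T(U,W)$ with*

$$\|H\|=1,\qquad \mathcal AH=0,\qquad Q(H)\ge n^{-20}.$$

**Proof.** By (4), the quadruples $(U,W,\Theta,y)$ have $O(m)$ coordinates. They admit an $n^{-30}$-net with at most $\exp(C_1m\log n)$ elements, where $C_1$ does not depend on $C_0$. Put

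$$\ell=\lfloor\Delta/6\rfloor,\qquad j=\lceil(C_1+1)m/\ell\rceil.$$

By (3) and (4), for large $C_0$ we have $\dim T(U,W)\ge m+5\ell$ and $j\le\min\{\ell,n/50\}$.

*Step 1: a fixed point of the net.* Write $T=T(U,W)$ and $K=T\cap\ker\mathcal A$. We establish two properties.

(i) Fewer than $j$ of the $m$ singular values of $\mathcal A|_T$ are at most $n^{-5}$.

(ii) $Q(H)\ge n^{-19}\|H\|^2$ on some subspace of $K$ of dimension $j+1$.

By Lemma 3.2, (i) fails with probability at most $n^{-j\ell}$.

For (ii), relabel the columns so that $1=\theta_1\ge\dots\ge\theta_r$, and put $V=\mathcal A^*y$. In orthonormal coordinates,

$$Q(H)=\sum_{i=1}^r\theta_iz_i^TBz_i.$$

In case I, $z_i$ consists of column $i$ of $H_{21}$ and row $i$ of $H_{12}$, and $B=\frac12\begin{bmatrix}0&V_{22}\\V_{22}^T&0\end{bmatrix}$. In case II, $z_i$ is $\sqrt2$ times column $i$ of $H_{21}$, and $B=\frac12V_{22}$.

On the event of Lemma 3.1, the matrix $B$ has the following properties.

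- Its Frobenius norm is at most $3n$.
- By interlacing, at least $n/10-2r\ge n/20$ of its eigenvalues are at least $\sqrt n/20$.
- In case I, $\operatorname{Tr}B=0$. In case II, $|\operatorname{Tr}B|\le\frac12(\|\mathcal AI\|+\sqrt r\,\|V\|)\le4n\sqrt r$.

The matrix $B$ depends only on $\mathcal A|_{T^\perp}$, so it is independent of $K$. We condition on any value of $B$ with these three properties.

Let $J=\lfloor\ell/n\rfloor<r$ and $\theta_*=\theta_{J+1}$. Let $L\subset T$ be the subspace on which $z_1,\dots,z_J$ are orthogonal to the negative eigenspace of $B$. Its codimension is at most $Jn\le\ell$. Hence $K\cap L$ is uniformly distributed in $L$ and has dimension at least $4\ell$.

Suppose first that $\theta_*>n^{-16}$. Put $\theta_i'=\min\{\theta_i,\theta_*\}$ and $s=(\sum_i\theta_i'^2)^{1/2}$, so that

$$s^2\ge(J+1)\theta_*^2\ge\ell\theta_*^2/n. \tag{12}$$

On $L$ we have $Q(H)\ge\sum_i\theta_i'z_i^TBz_i$. Let $\Lambda$ represent the latter form on $L$, divided by $3ns$. We check (9).

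Clearly $\|\Lambda\|\le1$. Each index $i$ contributes at least $n/20$ nonnegative eigenvalues whose squares are at least $\theta_i'^2/(3600ns^2)$. By (12), this last number is at most $1/\ell$. The sum in (9) is therefore at least $1/72000>c_1$. Restricting to $L$ deletes only negative eigenvalues. Hence $\operatorname{Tr}\Lambda\ge0$ in case I, and in case II

$$\operatorname{Tr}\Lambda\ge-\frac{\sqrt r\,s\cdot4n\sqrt r}{3ns}\ge-2r\ge-\eta\sqrt\ell.$$

The last inequality uses $r\le6m/n$ and the term $C_0m^2/n^2$ in (3). Lemma 3.3 now gives (ii), because $3ns/(2n^4)\ge n^{-19}$.

Suppose next that $\theta_*\le n^{-16}$. Then $J\ge1$ and $\ell\ge n$. Let $z_+$ be the component of $z_1$ along the top $p=\lceil n/20\rceil$ eigenvectors of $B$. On $L$,

$$Q(H)\ge\|z_+\|^2-3n^{-15}\|H\|^2.$$

Realize a $3\ell$-dimensional subspace of $K\cap L$ as the range of a standard Gaussian matrix $G$. Let $G_+$ consist of the $p$ rows corresponding to $z_+$. Except with probability $e^{-\ell^2}+n^{-j\ell}$, we have $\|G\|_2\le n^2$, and by Lemma 3.2 more than $p-j\ge j$ singular values of $G_+$ exceed $n^{-5}$. On a subspace of dimension $j+1$ we obtain

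$$Q(Gx)\ge(n^{-10}-3n^{-11})\|x\|^2\ge n^{-19}\|Gx\|^2,$$

which is (ii).

We have $(C_1+1)m\le j\ell\le(C_1+2)m$ and $\ell^2\ge C_0^2m\log n/49$. For large $C_0$, the failure probabilities above total at most $4\exp(-(C_1+1)m\log n)$. Let $\mathcal E$ be the event that Lemma 3.1 holds and that (i) and (ii) hold throughout the net. A union bound gives $\mathbb P(\mathcal E)\ge1-e^{-m}$.

*Step 2: an arbitrary point.* Let $(U^0,W^0,\Theta^0,y^0)$ be a nearest net point, with space $T^0$ and form $Q^0$. Choose orthogonal matrices $O_1,O_2$, equal in case II, with $O_1U^0=U$, $O_2W^0=W$ and $\|O_i-I\|_2\le Cn^{-30}$. On $T^0$, set

$$\mathcal A'H=\mathcal A(O_1HO_2^T),\qquad Q'(H)=Q(O_1HO_2^T).$$

These differ from $\mathcal A|_{T^0}$ and $Q^0$ by at most $Cn^{-29}$ in operator norm.

Let $\Pi$ project onto the top $m-j$ left singular vectors of $\mathcal A|_{T^0}$. By (i), the map $\Pi\mathcal A'$ is onto the range of $\Pi$ and has a right inverse $\mathcal R$ of norm at most $2n^5$. For $H$ in the subspace given by (ii), put

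$$H'=H-\mathcal R\Pi\mathcal A'H.$$

Then $\Pi\mathcal A'H'=0$. The remaining equations $(I-\Pi)\mathcal A'H'=0$ are $j$ linear conditions on a space of dimension $j+1$, so some unit $H$ satisfies them. Since $\mathcal AH=0$, we have $\|H'-H\|\le Cn^{-24}$. Consequently $Q'(H')\ge n^{-19}-Cn^{-23}$. Normalizing $O_1H'O_2^T$ completes the proof. $\square$

## 4 A method for every right-hand side

Theorem 3.1 supplies a parabola of matrices of rank at most $r$ whose linear term lies in $\ker\mathcal A$. Along this parabola the residual moves on a straight line, so an exact line search is available at any scale.

**Algorithm 4.1** *(Kernel Curvature Method)*

(S.0) *Choose $X^0\in\mathbb X$ of rank at most $r$, for example $X^0=0$. Set $\kappa:=n^{-20}$ and $k:=0$.*

(S.1) *Put $e_k=b-\mathcal AX^k$, and stop if $e_k=0$. Set $y=e_k/\|e_k\|$ and $V=\mathcal A^*y$. Compute a singular value decomposition $X^k=U\Sigma W^T$ with $\Sigma=\operatorname{Diag}(\sigma_1,\dots,\sigma_r)$. Set $\theta_i=\sigma_r/\sigma_i$, with $0/0=1$.*

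(S.2) *In case I, if $UU^TV$ or $VWW^T$ has norm at least $\kappa/3$, let $D$ be such a matrix divided by its norm, and set $H=0$. Otherwise, and always in case II, let $H$ maximize (8) on the unit sphere of $T(U,W)\cap\ker\mathcal A$, and set*

$$\widetilde H=H-\tfrac12UU^THWW^T,\qquad D=\widetilde HW\Theta U^T\widetilde H.$$

(S.3) *Set*

$$t_k=\frac{\langle e_k,\mathcal AD\rangle}{\|\mathcal AD\|^2},\qquad X^{k+1}=X^k+\sqrt{t_k\sigma_r}\,H+t_kD.$$

*Replace $k$ by $k+1$ and return to (S.1).*

Each iteration consists of linear algebra of polynomial size, including one symmetric eigenvalue problem. We analyze it in exact arithmetic and have not optimized the exponents.

**Theorem 4.1** *Let Assumption (G) hold. On the event $\mathcal E$, for every $b$ and every admissible $X^0$, the following statements hold.*

(a) *All iterates lie in $\mathbb X$, have rank at most $r_1$, and satisfy $\|e_k\|\le(1-n^{-43})^k\|e_0\|$.*

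(b) *The iterates stop at or converge to a matrix $X^*\in\mathbb X$ with $\mathcal AX^*=b$, $\operatorname{rank}(X^*)\le r_1$ and*

$$\|X^*-X^0\|\le n^C\Big(\|e_0\|+\sqrt{\|X^0\|\,\|e_0\|}\Big). \tag{13}$$

**Proof.** (a) We claim that $\|D\|\le1$ and $\langle V,D\rangle\ge\kappa/3$. This is immediate in the first branch of (S.2).

In the second branch, $\|\widetilde H\|\le1$ gives $\|D\|\le1$. Also $D_{22}=H_{21}\Theta H_{12}$, so $\langle V_{22},D_{22}\rangle\ge\kappa$ by Theorem 3.1. In case II the other blocks of $D$ vanish. In case I the other blocks of $V$ have total norm at most $\sqrt2\kappa/3$. The claim follows, and in particular $t_k>0$.

In the first branch, $X^{k+1}$ has its columns in the range of $U$ or its rows in the range of $W$. In the second, the identities $\Theta\Sigma=\sigma_rI$ and $\widetilde HWW^T+UU^T\widetilde H=H$ give

$$X^{k+1}=\big(U\Sigma^{1/2}+\sqrt{t_k}\,\widetilde HW\Theta^{1/2}\big)\big(W\Sigma^{1/2}+\sqrt{t_k}\,\widetilde H^TU\Theta^{1/2}\big)^T.$$

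The two factors have $r$ columns and coincide in case II. Thus $X^{k+1}\in\mathbb X$ has rank at most $r$. Since $\mathcal AH=0$,

$$\|e_{k+1}\|^2=\Big(1-\frac{\langle V,D\rangle^2}{\|\mathcal AD\|^2}\Big)\|e_k\|^2\le\Big(1-\frac{\kappa^2}{81n^2}\Big)\|e_k\|^2,$$

which proves (a).

(b) Since $\|\mathcal AD\|\ge\kappa/3$, we have $t_k\le3\|e_k\|/\kappa$. By (a), $s:=\sum_k\sqrt{t_k}\le n^C\sqrt{\|e_0\|}$. Moreover

$$\|X^{k+1}-X^k\|\le\sqrt{t_k\|X^k\|}+t_k,$$

so $\sqrt{\|X^{k+1}\|}\le\sqrt{\|X^k\|}+\sqrt{t_k}$. It follows that $\sum_k\|X^{k+1}-X^k\|\le s\sqrt{\|X^0\|}+2s^2$. This gives convergence and (13). $\square$

Inequality (13) is a global Hölder error bound for the rank-constrained equations. Lipschitz error bounds under a calmness hypothesis are studied in [5].

**Corollary 4.1** *On the event $\mathcal E$, the following statements hold for every integer $k$ with $r_1\le k\le n$.*

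(a) *Let $f:\mathbb R^m\to\mathbb R$ and $\mathcal Q\subset\mathbb R^m$ be convex. Every local minimizer of*

$$\min\{f(\mathcal AX):\ \mathcal AX\in\mathcal Q,\ X\in\mathbb X,\ \operatorname{rank}(X)\le k\}$$

*is a global minimizer, even for the problem without the rank constraint.*

(b) *For every $b$, each local minimizer of the penalty $\sum_{i>k}\sigma_i(X)$ of [11] on the feasible set of (1) has rank at most $k$.*

**Proof.** Apply (13) to the best rank-$r_1$ approximation of $X$, keeping the remainder fixed. This shows that $\mathcal A$ is an open map from $\{X\in\mathbb X:\operatorname{rank}(X)\le k\}$ to $\mathbb R^m$.

(a) By openness, $\mathcal AX$ is a local minimizer of $f$ on $\mathcal Q$, and hence a global one.

(b) Write $X=X_k+E$, where $X_k$ is a best rank-$k$ approximation, and suppose $E\ne0$. For small $t>0$, openness gives $Y_t\in\mathbb X$ of rank at most $k$, with $Y_t\to X_k$ and $\mathcal AY_t=\mathcal A(X_k+tE)$. Then $Y_t+(1-t)E$ is feasible, tends to $X$, and has penalty at most $(1-t)\|E\|_*<\|E\|_*$. So $X$ is not a local minimizer. $\square$

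**Remark 4.1** *The minimum rank can be less than $r_0$ for a null set of right-hand sides. With probability at least $1-2e^{-cm}$, nuclear norm minimization recovers all matrices of rank at most $cm/n$ [7, 19]. Since $r_1\le6m/n$, the better of its solution and the limit of Algorithm 4.1 has rank within an absolute constant factor of the minimum, simultaneously for all $b$.*

## 5 Local minimizers of the approximation problem

### 5.1 Light tails

**Theorem 5.1** *Under Assumption (G), the following holds with probability at least $1-e^{-m}$. For almost every $b\in\mathbb R^m$ and every $\rho$ satisfying Assumption (A) with $q=\infty$, there is $\bar\varepsilon>0$ such that, for $0<\varepsilon<\bar\varepsilon$,*

(a) *problem (2) has a global minimizer;*

(b) *every local minimizer $X$ of (2) satisfies $r_0\le\operatorname{rank}(X)\le r_1$, while every feasible point has rank at least $r_0$.*

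*In particular, if $d_{r_0}-m\ge\Delta$, every local minimizer of (2) is a global solution of (1). If $\Delta\le n/2$, its rank exceeds the optimal value of (1) by at most one.*

**Proof.** By Fubini's theorem, we may assume that $\mathcal E$ holds and that $(\mathcal A,b)$ satisfies Proposition 2.2.

(a) The feasible set is nonempty by Theorem 4.1. If $\mathbb X\cap\ker\mathcal A=\{0\}$, it is compact. Otherwise, let $k$ be the least rank of a nonzero element of $\mathbb X\cap\ker\mathcal A$. That element is regular, so the cone $\mathcal A(\mathcal M_k)$ contains a neighborhood of $0$, and hence contains $b$. A feasible point of rank $k$ has $F_\varepsilon<k$.

Along a feasible sequence tending to infinity, all normalized cluster points lie in $\mathbb X\cap\ker\mathcal A$. Hence $\sigma_k\to\infty$ and $\liminf F_\varepsilon\ge k$. The infimum is therefore attained.

(b) The lower bound is Proposition 2.2(a). Suppose that the upper bound fails. Then there are local minimizers $X_\nu$ of a common rank $k>r:=r_1$, with parameters $\varepsilon_\nu\to0$.

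Divide both $X_\nu$ and $\varepsilon_\nu$ by $\|X_\nu\|\ge\|b\|/\|\mathcal A\|_2$, and keep the same notation. Then $\|X_\nu\|=1$, $\varepsilon_\nu\to0$, and $X_\nu$ is a local minimizer for a positive multiple of $b$. Passing to a subsequence, we may assume that $X_\nu$ and its singular bases converge. The limit $X$ satisfies $\mathcal AX=\lambda b$ with $\lambda\ge0$. All these matrices are regular. We write $\sigma_i^\nu$ and $\sigma_i$ for their singular values.

Apply Proposition 2.1(a) with

$$\varphi_\nu'(t)=\frac{\rho(t/\varepsilon_\nu)}{\rho(\sigma_k^\nu/\varepsilon_\nu)}.$$

We obtain multipliers $y_\nu$, forms $\mathcal D_\nu$, and weights $0<v_1^\nu\le\dots\le v_k^\nu=1$. Monotonicity of $\rho$ and (5) give

$$v_i^\nu\to0\quad\text{whenever }\sigma_i>\sigma_k. \tag{14}$$

*Step 1: the limit has rank $k$.* Let $k'=\operatorname{rank}(X)\ge1$, and let $T'_\nu$ be the tangent space at the rank-$k'$ truncation of $X_\nu$. Then $T'_\nu\subset T_{X_\nu}$ and $T_\nu'\to T_X$. By regularity of $X$ and (6), there is $M$ such that, for large $\nu$,

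$$\|y_\nu\|\le M\|\mathcal P_{T_\nu'}\mathcal A^*y_\nu\|\le M\sqrt n\,v_{k'}^\nu.$$

Also $1=v_k^\nu\le\|\mathcal A\|_2\|y_\nu\|$. Thus $v_{k'}^\nu$ does not tend to zero, and (14) gives $\sigma_k=\sigma_{k'}>0$. So $k'=k$, and we may assume $y_\nu\to y\ne0$. By regularity, every $H\in K:=T_X\cap\ker\mathcal A$ is a limit of matrices $H_\nu\in T_{X_\nu}\cap\ker\mathcal A$.

*Step 2: the smallest positive singular value is simple.* In (7), all coefficients of the terms $S_{ij}^2$ are nonpositive, and the other coefficients remain bounded. The coefficient of $S_{kk}^2$ is

$$\varphi_\nu''(\sigma_k^\nu)=\frac1{\sigma_k^\nu}\cdot\frac{u\rho'(u)}{\rho(u)}\bigg|_{u=\sigma_k^\nu/\varepsilon_\nu}\longrightarrow-\infty.$$

Since $\mathcal D_\nu(H_\nu)\ge0$, it follows that $H_{kk}=0$ for all $H\in K$. Equivalently, $u_kw_k^T=\mathcal P_{T_X}\mathcal A^*y'$ for some $y'$, where $u_k,w_k$ are the limiting singular vectors.

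Taking the inner product with $X$ gives $\sigma_k=\lambda\langle y',b\rangle$, so $\lambda>0$. Proposition 2.2(b), applied to $X/\lambda$, now yields $\sigma_{k-1}>\sigma_k$. By (14), $v_i^\nu\to0$ for all $i<k$. Hence $V=\mathcal A^*y$ satisfies

$$\mathcal P_{T_X}V=u_kw_k^T. \tag{15}$$

*Step 3: the contradiction.* Let $U,W$ contain the first $r$ singular vectors of $X$, and put $\theta_i=\sigma_r/\sigma_i$. Theorem 3.1, applied with $y/\|y\|$, gives $H\in T(U,W)\cap\ker\mathcal A\subset K$ such that

$$\sum_{i\le r}\ \sum_{j,l>r}\frac{V_{jl}H_{ji}H_{il}}{\sigma_i}>0. \tag{16}$$

In $\mathcal D_\nu(H_\nu)\ge0$, discard the nonpositive terms containing $S_{kk}^2$ or $S_{ij}^2$ with $i,j<k$, and pass to the limit. Since $H_{ij}=0$ for $i,j>r$, we obtain

$$0\le2\sum_{i\le r}\Big(\frac{Z_{ik}^2}{\sigma_i+\sigma_k}-\frac{S_{ik}^2}{\sigma_i-\sigma_k}\Big)-2\sum_{i\le r}\ \sum_{j,l>k}\frac{V_{jl}H_{ji}H_{il}}{\sigma_i}.$$

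The bracket is at most $(Z_{ik}^2-S_{ik}^2)/\sigma_i=-H_{ki}H_{ik}/\sigma_i$. By (15), the only nonzero entry of $V$ in its first $k$ rows and columns is $V_{kk}=1$. The right-hand side is therefore at most $-2$ times the sum in (16). This is a contradiction. $\square$

### 5.2 Power tails and the nuclear norm

In this subsection Assumption (G) holds, $n\to\infty$, $m/n\to\infty$ and $m/n^2\to0$. By (4), $r_1/r_0\to1$. Thus, by Theorem 4.1, with probability tending to one the optimal value of (1) is at most $(1+o(1))r_0$ for every $b$.

We use Gordon's escape theorem [12] in the following form. Fix $\delta>0$, and let $\Omega$ be a closed subset of a unit sphere with $\mathbb E\sup_{h\in\Omega}\langle g,h\rangle\le(1-\delta)\sqrt p$, where $g$ is standard Gaussian. Then the common kernel of $p$ independent standard Gaussian functionals misses $\Omega$ with probability tending to one as $p\to\infty$.

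**Theorem 5.2** *In this regime, let $\rho$ satisfy Assumption (A) with $q<\infty$, and fix*

$$1<\gamma<\gamma(q):=\frac{q+1+\sqrt{q^2+2q}}{2q}.$$

*With probability tending to one, there is a nonempty open set of right-hand sides for which, for all sufficiently small $\varepsilon$, problem (2) has a local minimizer of rank $\lceil\gamma r_0\rceil$.*

**Proof.** Put $k=\lceil\gamma r_0\rceil$, so that $k=o(n)$ and $d_k/m\to\gamma$. Let $V$ be $A_1$ divided by its largest singular value (eigenvalue in case II). Let $1=v_1\ge v_2\ge\cdots$ be the corresponding values of $V$. Since the largest value of $A_1/\sqrt n$ converges to the edge of its limiting spectrum, $v_k\to1$ in probability.

In the singular bases of $V$ (its eigenbasis in case II), define

$$X=\operatorname{Diag}(\sigma_1,\dots,\sigma_k,0,\dots,0),\qquad \sigma_i=v_i^{-1/q}.$$

Then (6) holds with $\varphi'(t)=t^{-q}$. The matrix $X$ and the form $\mathcal D$ depend only on $A_1$. Since $d_k\ge m$ and $\mathcal P_{T_X}A_1\ne0$, the matrix $X$ is almost surely regular.

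By (7), the form $\mathcal D$ has $o(d_k)$ eigenvalues coming from the leading $k\times k$ block, each at least $-q-o(1)$. Its other eigenvalues are $(v_i\mp v_j)/\sigma_i\ge0$ for $i\le k<j$, with only the minus sign in case II. Their empirical distribution converges to that of $1-z$, where $z$ has the semicircle law on $[-1,1]$.

Choose $\zeta>q$ with $\gamma(\zeta)>\gamma$. Then $I+\mathcal D/\zeta\succ0$ with probability tending to one, and

$$\frac1m\operatorname{Tr}(I+\mathcal D/\zeta)^{-1}\to\gamma\,\mathbb E\frac{\zeta}{\zeta+1-z}=2\gamma\zeta\big(\zeta+1-\sqrt{\zeta^2+2\zeta}\big)=\frac{\gamma}{\gamma(\zeta)}<1.$$

The set $\Omega=\{H\in T_X:\|H\|=1,\ \mathcal D(H)\le0\}$ lies in the ellipsoid $\langle H,(I+\mathcal D/\zeta)H\rangle\le1$. Its Gaussian width is therefore at most the square root of $\operatorname{Tr}(I+\mathcal D/\zeta)^{-1}$. The escape theorem, applied to $A_2,\dots,A_m$, shows that $\mathcal D$ is positive definite on $T_X\cap\ker\mathcal A$ with probability tending to one. By Proposition 2.1(b), $X$ is then a strict local minimizer of $F=\sum_{i\le k}\varphi(\sigma_i(\cdot))$ on its fiber in $\mathcal M_k$.

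Fix such an $\mathcal A$, and put $\widetilde F_\varepsilon=\varepsilon F_\varepsilon/\rho(1/\varepsilon)$. By regularity, $\mathcal M_k$ has local coordinates $(b,x)$ around $X$, with $b=\mathcal A(\cdot)$. By (5), on a compact coordinate neighborhood the functions $\widetilde F_\varepsilon$ are uniformly Lipschitz for small $\varepsilon$, and converge uniformly to $F$ up to additive constants. Hence, for all $b$ near $\mathcal AX$ and all small $\varepsilon$, the minimum of $\widetilde F_\varepsilon(b,\cdot)$ over a fixed small ball is attained in its interior, at a matrix $X_\varepsilon$.

It remains to compare $X_\varepsilon$ with feasible points of larger rank. Write a feasible $Y$ near $X_\varepsilon$ as $Y_k+E$, where $Y_k$ is its rank-$k$ truncation and $\|E\|\le\varepsilon$. The coordinates of $Y_k$ are $(b-\mathcal AE,x)$, with $x$ in the ball. For a constant $M$ independent of $\varepsilon$,

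$$\widetilde F_\varepsilon(Y)=\widetilde F_\varepsilon(Y_k)+\widetilde F_\varepsilon(E)\ge\widetilde F_\varepsilon(b,x)-M\|E\|+\frac{\rho(1)}{\rho(1/\varepsilon)}\|E\|_*.$$

Since $\rho(1/\varepsilon)\to0$, this is at least $\widetilde F_\varepsilon(X_\varepsilon)$ for small $\varepsilon$. $\square$

**Remark 5.1** *We have $\gamma(q)>1$ for every finite $q$. For the log-det function $\gamma(1)\approx1.866$, and for $t/(t+\varepsilon)$ we have $\gamma(2)\approx1.457$. Thus, in the present regime and under Assumption (A), the conclusion of Theorem 5.1(b) holds with probability tending to one if and only if $q=\infty$.*

The convex relaxation loses an unbounded factor, even at its global minimizer and for a typical right-hand side.

**Proposition 5.1** *In the same regime, let $b$ be standard Gaussian and independent of $\mathcal A$, and fix $M>0$. With probability tending to one, every minimizer of $\|X\|_*$ on the feasible set of (1) has rank greater than $Mm/n$.*

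**Proof.** Put $\lambda=2\sqrt n$ in case I and $\lambda=\sqrt{2n}$ in case II, and fix a small $\delta>0$. A standard Gaussian matrix has median distance at least $c(\delta)n$ from the matrices whose largest singular value (eigenvalue in case II) is at most $(1-\delta)\lambda$. As $m=o(n^2)$, the proof of Lemma 3.1(b) shows that this largest value of $\mathcal A^*y$ is at least $(1-\delta)\lambda\|y\|$ for all $y$, with probability tending to one.

By duality and $\|b\|\le(1+\delta)\sqrt m$, every minimizer satisfies $\lambda\|X\|_*\le(1+3\delta)\sqrt m$. If its rank is at most $Mm/n$, then also $\lambda^2\|X\|_*^2\le4Mm\|X\|^2$. The unit vector $(Y,t)$ in the direction of $(X,1)$ therefore satisfies

$$\lambda^2\|Y\|_*^2\Big(\frac1{(1+3\delta)^2}+\frac1{4M}\Big)\le m.$$

For small $\delta$ the bracket exceeds one. The expected operator norm of a standard Gaussian matrix is $(1+o(1))\lambda$. So the unit vectors satisfying this inequality have Gaussian width at most $(1-\delta')\sqrt m$ for some fixed $\delta'>0$. By the escape theorem, with probability tending to one none of them satisfies $\mathcal AY-tb=0$. $\square$

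## 6 Conclusion

For Gaussian equations, the tail of the density in the framework of [4] determines whether local minimization finds the minimum rank. With a light tail, almost every right-hand side and a sufficiently small parameter, all local minimizers have rank at most $r_1$. This is optimal outside the windows $d_{r_0}-\Delta<m\le d_{r_0}$. With a power tail and $n\ll m\ll n^2$, a constant-factor loss persists as the parameter tends to zero. The curvature estimate behind the positive result also yields a global error bound and a method that reaches rank $r_1$ for every right-hand side.

The following questions are not settled here:

- Can the minimum rank be attained efficiently inside the exceptional windows? Already at rank one, this leads to nearly square systems of real quadratic equations.
- Can $\bar\varepsilon$ in Theorem 5.1 be bounded below by an inverse polynomial for a Gaussian right-hand side?
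- Does Theorem 3.1 extend to rank-one measurements, or to random equations imposed together with the unit diagonal of a correlation matrix?
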